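# An Abel–Ruffini barrier for local manifold approximation

Claude

*Autonomous unpublished manuscript*

Local manifold approximation classifiers fit a simple model to the nearest neighbors in each class and compare distances to the fitted models. Li and Dunson require these distances to have a closed form, use spheres, and ask for better models. This article bounds what any such model can achieve, taking "closed form" to mean an exact formula in radicals of any length. For intrinsic dimension $p\ge 9$ and ambient dimension $D\ge p(p+3)/2$, we prove that almost every second fundamental form occurs in no $p$-dimensional analytic manifold with a closed-form distance. Near a point with such curvature, every closed-form model with bounded derivatives has error at least of order $h^2$ on a neighborhood of radius $h$, the same order as the tangent plane. For hypersurfaces, nested tori achieve $h^3$, and for $p\ge3$ this order is best possible in the worst case. We also derive a classification lower bound for noise-free parallel classes and a fixed number of neighbors.

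## 1 Introduction

When each class lies near a $p$-dimensional manifold in $\mathbb R^D$, it is natural to assign a test point to the closest manifold. The local manifold approximation (LOMA) classifier of Li and Dunson (2019) does this by fitting a $p$-dimensional model to the $K$ nearest neighbors in each class. They require the model to be parsimonious and to have an analytic formula for its distance, which leads them to spheres. Their discussion notes that spheres cannot follow curvature that varies with direction. It proposes looking for other models, such as quadratic surfaces, and leaves their computational feasibility open.

Two toy problems show what is at stake. No sphere fits a saddle in $\mathbb R^3$ to second order, but the inner side of a torus does, and the distance to a torus takes two square roots. In contrast, the distance to the hypersurface $z=t_1t_2t_3$ in $\mathbb R^4$ conceals an unsolvable quintic. One might hope to remove that difficulty by changing the higher-order terms, as the torus does for the saddle. We show that no such change works. In high codimension, an obstruction appears already at second order.

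Li et al. (2022) show that planes and spheres both need of order $\epsilon^{-p/2}$ pieces, in the worst case, to approximate a manifold within $\epsilon$. That result concerns those two dictionaries. Local polynomials reach higher orders (Aamari and Levrard, 2019), but do not come with a distance formula. For surfaces in $\mathbb R^3$, Liu et al. (2009) and Feng et al. (2026) use tori because they combine second-order contact with explicit distances.

On the algebraic side, Draisma et al. (2016) and Ottaviani and Sodomaco (2020) study the degree and the defining polynomial of the distance to a variety. Galois obstructions in geometric optimization go back to Bajaj (1988), and Duff (2025) shows that a nearest-point problem of high degree may still be solvable in radicals. These works start from a given variety or family. We need an obstruction that applies to every variety, of any degree, with a prescribed Taylor polynomial. To our knowledge, none was available.

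Our main result gives such an obstruction in terms of curvature alone, for $p\ge9$ and $D\ge p(p+3)/2$. In this range, on manifolds with generic curvature, planes and spheres have the best approximation order among all regular closed-form models. The proof first shows that solvability survives rescaling limits, which severely restricts the third derivatives of the model. Differentiating that restriction gives an identity that generic curvature does not satisfy. This last step is in the spirit of the rigidity theory of Veronese varieties (Griffiths and Harris, 1979; Landsberg, 1999).

Section 2 gives the definitions, the barrier, the construction for hypersurfaces and the consequences for classification. Section 3 contains examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Local models with a closed-form distance

A *model* is a $p$-dimensional real-analytic embedded submanifold $N\subset\mathbb R^D$, possibly a small patch. We call it *closed-form* if, near each of its points, $d(x,N)^2$ can be obtained from the coordinates of $x$ and constants by arithmetic operations and extraction of roots.

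This definition is generous. The formula may have any length and may use complex numbers. Its constants are arbitrary, so fitting the model may involve eigenvectors or any other computation. Finitely many case distinctions add nothing, since a formula valid on one open set extends by analytic continuation.

For bounds that are uniform over models, we call $N$ *$L$-regular* if, for each $y\in N$, the set $N\cap B(y,1/L)$ lies in a graph over the ball of radius $1/L$ in $T_yN$ whose first three derivatives are bounded by $L$. Planes, and spheres of radius bounded below, are examples. We measure the fit to a manifold $M$ near $y\in M$ by
$$\operatorname{err}_h(N)=\sup\{d(x,N):x\in M,\ \|x-y\|\le h\}.$$

In orthonormal coordinates at $y$, a $C^3$ manifold is a graph $(t,\varphi(t))$ with $\varphi(t)=\frac12\mathrm{II}(t)+O(\|t\|^3)$. The quadratic map $\mathrm{II}:\mathbb R^p\to\mathbb R^{D-p}$ is its second fundamental form. We extend the dot product bilinearly to complex vectors. Let $Z$ be the Zariski closure of the set of quartic forms $\Phi$ on $\mathbb C^p$ that satisfy
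$$\Phi(v)=q(v)\,v\cdot v-b(v)\cdot b(v),\qquad v\cdot b(v)=0\qquad(v\in V)\tag{1}$$
for some subspace $V$ of codimension two, some quadratic form $q$ on $V$, and some quadratic map $b:V\to\mathbb C^p$. We call $\mathrm{II}$ *generic* if its components span all quadratic forms on $\mathbb R^p$ and $\mathrm{II}\cdot\mathrm{II}\notin Z$. This does not depend on the orthonormal coordinates chosen.

**Theorem 1.** *Let $p\ge9$ and $D\ge p(p+3)/2$.*

*(a) The non-generic second fundamental forms make up a proper real algebraic subset. In particular, this subset is closed and has measure zero.*

*(b) No closed-form model has a generic second fundamental form at any point.*

*(c) Let $M$ be a $p$-dimensional $C^3$ submanifold whose second fundamental form at $y$ is generic. For every $L$ there are $c,h_0>0$ such that every $L$-regular closed-form model satisfies*
$$\operatorname{err}_h(N)\ge ch^2\qquad(0<h<h_0).$$

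In part (c), the model may depend on $h$ and may be chosen with full knowledge of $M$. The tangent plane has error $O(h^2)$, so the order is sharp. Replacing spheres by other regular closed-form models can therefore improve only the constant.

The situation is different when the curvature can be diagonalized, meaning that $\mathrm{II}(t)=\sum_j t_j^2\eta_j$ in some orthonormal frame. This always holds for curves and hypersurfaces. Algorithm 1 then computes the distance to a *nested torus*. The construction iterates the rotation step familiar from Dupin hypersurfaces (Pinkall, 1985), and extends the torus patches cited above.

> **Algorithm 1: Distance to a nested torus**
>
> **Input:** vectors $\eta_1,\dots,\eta_p\in\mathbb R^{D-p}$; a point $x=(t,z)$ near the origin.
>
> **Output:** the distance from $x$ to the model.
>
> 1. For $j=1,\dots,p$, set $m=1-\eta_j\cdot z$ and then
> $$z\leftarrow z-\frac{t_j^2}{m+\sqrt{m^2+\|\eta_j\|^2t_j^2}}\;\eta_j .$$
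> 2. Return $\|z\|$.

**Theorem 2.** *(a) Suppose a $C^3$ submanifold has $\mathrm{II}(t)=\sum_jt_j^2\eta_j$ at $y$. Near $y$, Algorithm 1 returns the exact distance to a closed-form model $N$ with $\operatorname{err}_h(N)=O(h^3)$.*

*(b) Let $D>p\ge3$, let $M$ be the graph of $t\mapsto(t_1t_2t_3,0,\dots,0)$, and let $y=0$. Every closed-form model $N$ through $y$ satisfies $\liminf_{h\to0}h^{-3}\operatorname{err}_h(N)>0$.*

For hypersurfaces of dimension at least three, the best order that a fixed closed-form model can always attain is thus exactly three. The nested torus has $O(pD)$ parameters, as a sphere does. Unlike Theorem 1(c), Theorem 2(b) does not assert a constant that is uniform over models.

We now turn to classification. Let $M$ be a compact $p$-dimensional $C^3$ submanifold without boundary, and let $\rho$ have a continuous positive density on $M$. Class 1 has law $\rho$, and class 2 has the same law translated by $\delta_ne$, where $\delta_n>0$. The direction $e$ is uniform on the unit sphere, and error probabilities are averaged over it. There are $n$ noise-free training points per class, and the two test labels are equally likely.

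A *fitting rule* is a measurable map from sets of $K$ points to models that commutes with translations. It may depend on $n$, $M$ and $\delta_n$, but not on $e$. LOMA applies the rule to the $K$ nearest neighbors in each class and chooses the closer model. Write $R_n$ for its error probability.

**Theorem 3.** *Fix $K$.*

*(a) Let $p\ge9$ and $D\ge p(p+3)/2$, and suppose the second fundamental form of $M$ is generic almost everywhere. If the rule returns $L$-regular closed-form models for a fixed $L$, and $\delta_nn^{2/p}\to0$, then*
$$\liminf_{n\to\infty}R_n\ge\tfrac14 .$$

*(b) Let $p<D$ be arbitrary, $K\ge\binom{p+2}2$, and $\delta_nn^{1/p}\to0$. If $\delta_nn^{2/p}\to\infty$, then $R_n\to0$ for least-squares planes. If $\delta_nn^{3/p}\to\infty$, then $R_n\to0$ for least-squares quadratic patches, and also for nested tori when $D=p+1$.*

The noise-free theorem of Li and Dunson concerns the limit for two fixed manifolds. Theorem 3 describes how small a separation $\delta$ can be resolved. In the setting of part (a), closed-form models need $n$ of order $\delta^{-p/2}$, while quadratic patches begin to succeed beyond order $\delta^{-p/3}$. Both use the same neighbors, so the gap is a cost of requiring a closed form.

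## 3 Examples

### Cylinder and saddle

Li and Dunson give the unit cylinder as a case that spheres fit poorly. Algorithm 1 with $(\eta_1,\eta_2)=(1,0)$ reproduces it exactly. With $(\eta_1,\eta_2)=(1,-1)$, it gives a torus patch osculating the saddle $z=(t_1^2-t_2^2)/2$. Zero and repeated curvatures need no special treatment.

### A Möbius band

Closed-form models need not have diagonalizable curvature. Consider the band $(s\cos\theta,s\sin\theta,\cos2\theta,\sin2\theta)$ in $\mathbb R^4$. Minimizing first over $s$ and then over $\theta$ gives
$$d(x,N)^2=\|x\|^2+1-\frac{x_1^2+x_2^2}{2}-\sqrt{\Big(\frac{x_1^2-x_2^2}{2}+2x_3\Big)^2+(x_1x_2+2x_4)^2}.$$
At $s=\theta=0$ we have $\mathrm{II}(t)=(t_1t_2,-t_2^2)$, which no rotation diagonalizes. The class covered by Theorem 1 is therefore larger than the class of nested tori.

### A perturbed sphere

Let $p\ge9$ and $D\ge p(p+3)/2$. Perturb a round $p$-sphere in $\mathbb R^D$ by a small quadratic map from the tangent coordinates at one point to the normal space there. By Theorem 1(a), almost every such perturbation makes the curvature generic at that point. By analyticity, it is then generic almost everywhere. Theorems 1(c) and 3(a) thus apply to manifolds arbitrarily close to a sphere. For $16\times16$ images, where $D=256$, the dimension conditions read $9\le p\le21$.

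## 4 Discussion

The threshold $p\ge9$ comes from a parameter count, and we do not claim that it is sharp. We have not determined which second fundamental forms can be matched when $2\le D-p<p(p+1)/2$. Low dimensions can behave differently: the nearest point on a plane conic solves a quartic, so conics improve on circles.

The barrier concerns exact distances, expressed by radicals, to models of the same dimension as the data. It does not cover formulas with transcendental functions, numerical projection, or approximate distances. It suggests that these are the requirements to relax when higher accuracy is needed in high codimension.

Theorem 3(a) uses a fixed $K$, so that one fitted model serves test points over a region comparable to the neighborhood itself. With growing $K$, a rule could concentrate its accuracy near the test point, and we make no claim about that regime or about noisy features.

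## Appendix

### Solvable families of critical points

Call a holomorphic germ $g(s)$ at a point of $\mathbb C^m$ *solvable* if it is algebraic over $\mathbb C(s)$ and its minimal polynomial has a solvable Galois group. By Galois' theorem, this is equivalent to being expressible by radicals. A vector-valued germ is solvable if its components are. Solvability is preserved by field operations and by analytic continuation. It is also preserved by differentiation, since $\partial_jg\in\mathbb C(s)(g)$.

Substituting a rational map $\psi$, regular at the point considered, preserves solvability as well. First take $\psi(u)=(u,0)$. The order of vanishing along $s_m=0$ is a discrete valuation on $\mathbb C(s)(g)$, whose residue field contains $g(u,0)$. Extend the valuation to the normal closure. The resulting residue field is Galois over $\mathbb C(u)$, and its group is a quotient of the decomposition subgroup (Serre, 1979, Chapter I, §7). That group is therefore solvable. For general $\psi$, the map $(u,\xi,\varepsilon)\mapsto\psi(u)+\varepsilon\xi$ is dominant and induces an embedding of function fields. Hence $g(\psi(u)+\varepsilon\xi)$ is solvable, and we can set $\varepsilon$ and the coordinates of $\xi$ to zero in turn.

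Let $W$ be a finite-dimensional space of holomorphic functions on an open set $\Omega\subset\mathbb C^p$. A nondegenerate critical point of $f\in W$ moves holomorphically with $f$. We call $W$ *solvable* if all the germs obtained in this way are solvable.

**Lemma 1.** *Write a closed-form model near one of its points as $y(t)=(t,\varphi(t))$, and extend $\varphi$ holomorphically to a ball $\Omega$ about $0$. Then $W=\operatorname{span}\{1,y_1,\dots,y_D,y\cdot y\}$ is solvable.*

*Proof.* Put $f_\theta=\theta_0\,y\cdot y-2\sum_{j\ge1}\theta_jy_j$. The equations $df_\theta(t)=0$ can be solved for $\theta_1,\dots,\theta_p$, so they define a connected complex manifold. The nondegenerate pairs $(t,\theta)$ form the complement of a proper analytic subset of it. This complement is connected and projects locally biholomorphically to $\theta$. All germs $t(\theta)$ are therefore analytic continuations of one another.

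For real $\theta$ near $(1,0,\dots,0)$, one of them gives the nearest point to $x=(\theta_1,\dots,\theta_D)/\theta_0$. That point is $x-\frac12\nabla d(x,N)^2$, which is solvable. ∎

**Lemma 2.** *Let $W$ be solvable on $\Omega$, and let $t_0\in\Omega$. Let $\Lambda_\varepsilon$ be a matrix polynomial, invertible for small $\varepsilon\ne0$, and assume $\Lambda_0=0$ or $\Omega=\mathbb C^p$. Suppose $f_{j,\varepsilon}\in W$ are finitely many Laurent polynomials in $\varepsilon$, and $f_{j,\varepsilon}(t_0+\Lambda_\varepsilon\tau)$ extends holomorphically to $\varepsilon=0$ with value $g_j(\tau)$. Then $\operatorname{span}\{g_j\}$ is solvable.*

*Proof.* By the implicit function theorem, a nondegenerate critical point of $\sum s_jg_j$ extends to a holomorphic germ $\tau(s,\varepsilon)$. For $\varepsilon\ne0$, the point $t_0+\Lambda_\varepsilon\tau(s,\varepsilon)$ is a nondegenerate critical point of $\sum s_jf_{j,\varepsilon}$. Thus $\tau(s,\varepsilon)$ is solvable there. Continue it to $\varepsilon=0$ and restrict. ∎

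Call a complex cubic form *binary* if it is a polynomial in two linear forms. This is a closed condition, and a binary cubic is a product of linear forms.

**Lemma 3.** *Neither of the following spaces on $\mathbb C^3$ is solvable:*

*(i) the span of $\tau_1\tau_2\tau_3$, $\tau\cdot\tau$ and the linear forms;*

*(ii) the span of a non-binary cubic and all polynomials of degree at most two.*

*Moreover, a non-binary cubic in any dimension is non-binary on some three-dimensional subspace.*

*Proof.* Let $R$ be a rational function of degree five. The Galois group of $R(u)=a$ over $\mathbb C(a)$ is its monodromy group (Khovanskii, 2019), a transitive subgroup of $S_5$. If $R$ takes some value with multiplicity exactly three at some point, the order of this group is divisible by three. Solvable transitive subgroups of $S_5$ have order dividing $20$ (Cox, 2012). In that case, then, $u(a)$ is not solvable.

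For (i), consider $\tau_1\tau_2\tau_3+\frac12\tau\cdot\tau-\tau_2-a\tau_1$. With $u=\tau_1$, its critical equations are
$$\tau_2=\frac1{1-u^2},\qquad\tau_3=-u\tau_2,\qquad a=\frac{u^3(u^2-2)}{(1-u^2)^2}.$$
The last function has degree five and a triple zero. Similarly, for $\tau_3^2\tau_1+\tau_3\tau_2^2-\frac12\tau_1^2-2\tau_2-a\tau_3$, with $u=\tau_3$, the equations are
$$\tau_1=u^2,\qquad\tau_2=1/u,\qquad a=2u^3+u^{-2}.$$
This function has degree five and a triple pole. In both cases the Hessian in the two eliminated variables is invertible, with Schur complement $da/du$. The critical points are thus nondegenerate for general $a$. This proves (i), and it proves (ii) for these two cubics.

Now let $C$ be a non-binary cubic in any dimension, identified with its symmetric trilinear form. If it is a product of linear forms, they are independent, and it restricts to $\tau_1\tau_2\tau_3$. Otherwise $\{C=0\}$ has a reduced nonlinear component. At a general point $e_3$ of that component, the gradient is nonzero and the Hessian does not vanish on the tangent hyperplane. Hence there are $e_1,e_2$ with
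$$C(e_3,e_3,e_3)=C(e_3,e_3,e_2)=0,\qquad C(e_3,e_3,e_1)=C(e_3,e_2,e_2)=\tfrac13 .$$
These three vectors are independent, and the cubic $\varepsilon^{-2}C(\varepsilon^2\tau_1e_1+\varepsilon\tau_2e_2+\tau_3e_3)$ tends to $\tau_3^2\tau_1+\tau_3\tau_2^2$. The limit is not binary, which proves the last assertion. Linear substitutions preserve the polynomials of degree at most two, so Lemma 2 gives (ii). ∎

At a given point, write $H_f$, $C_f$ and $Q_f$ for the second, third and fourth derivative tensors of $f$. Call $W$ *full* at that point if it contains the affine functions and $f\mapsto H_f$ is onto the symmetric bilinear forms.

**Lemma 4.** *If $W$ is solvable and full at $t_0$, then $C_f$ is binary on $\ker H_f$ for every $f\in W$.*

*Proof.* Suppose not, and subtract the affine part of $f$ at $t_0$. Choose a three-dimensional subspace of $\ker H_f$ on which $C_f$ is non-binary. Use coordinates $\tau$ on this subspace and $\zeta$ on a complement. Add to $f$ a small multiple of an element of $W$ whose second-order Taylor polynomial is $\zeta\cdot\zeta$. The quadratic part $A(\zeta)$ of $f$ is then nondegenerate, and its cubic part $C(\tau)$ on $\zeta=0$ is still non-binary.

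Substitute $t=t_0+(\varepsilon^2\tau,\varepsilon^3\zeta)$. Then $\varepsilon^{-6}f\to A(\zeta)+C(\tau)$. Every monomial in $\tau$ of degree $k\le2$ is the second-order Taylor polynomial of some $g\in W$, and is the limit of $\varepsilon^{-2k}g$. By Lemma 2, these limits span a solvable space. Its nondegenerate critical points have $\zeta=0$, so this contradicts Lemma 3(ii). ∎

### Proof of Theorem 1

The next lemma combines the restrictions on individual cubics into a single subspace. "General" means outside a proper algebraic subset.

**Lemma 5.** *Let $p\ge9$. Under the hypotheses of Lemma 4, there is a subspace $V\subset\mathbb C^p$ of codimension two such that, for all $f\in W$,*
$$C_f(v,v,z)=0\quad\text{whenever }v\in V,\ z\in\mathbb C^p,\ H_fv=H_fz=0.\tag{2}$$

*Proof.* For a subspace $E$, the set $\mathcal C_E=\{C_f|_E:E\subset\ker H_f\}$ is a linear space of binary cubics. Let
$$V_E=\{v\in E:C(v,v,\cdot)=0\text{ for all }C\in\mathcal C_E\}$$
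be its common singular set. We claim that $V_E$ is the singular set of a general member of $\mathcal C_E$.

A nonzero binary cubic is either $\ell_1^3+\ell_2^3$ with independent $\ell_1,\ell_2$, singular along $\ell_1=\ell_2=0$, or $\ell^2\ell'$, singular along $\ell=0$. Suppose $C\in\mathcal C_E$ is of the first kind, and let $C'\in\mathcal C_E$. For small $\varepsilon$, we have $C+\varepsilon C'=\ell_1(\varepsilon)^3+\ell_2(\varepsilon)^3$ with holomorphic $\ell_i(\varepsilon)$. Differentiating shows that $C'$ is singular along $\ell_1=\ell_2=0$. If instead all nonzero members are of the second kind, Bertini's theorem places the singular hyperplane of a general member in the base locus. The base locus contains only finitely many hyperplanes, so one $\ell^2$ divides all members. This proves the claim.

Thus $V_E$ is a linear subspace of codimension at most two in $E$. Let $k_j$ be this codimension for general $E$ of codimension $j$, where $j=1,2,3$. Let $E'$ be a general hyperplane of $E$. A general member of $\mathcal C_E$ restricts to a member of $\mathcal C_{E'}$ with singular set $V_E\cap E'$. Hence $V_{E'}\subset V_E\cap E'$, so $k_1\le k_2\le k_3\le2$. If $k_j=k_{j+1}$, this inclusion is an equality for general flags $E'\subset E$ of codimensions $j+1$ and $j$.

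We next find $j\in\{1,2\}$ and a subspace $V'$ of codimension at most two such that
$$V_E=V'\cap E\quad\text{for general $E$ of codimension $j$.}\tag{3}$$
If $k_1=0$, take $j=1$ and $V'=\mathbb C^p$. Otherwise $k_j=k_{j+1}=k$ for $j=1$ or $j=2$, and we use the following gluing argument.

Suppose the general hyperplanes $E$ of a space $F$ of dimension at least five carry subspaces $U_E$ of codimension $k\le2$. Suppose also that, for general pairs, $U_E\cap E'=U_{E'}\cap E$ has codimension $k$ in $E\cap E'$. Fix a general pair $E_1,E_2$. Then $U_{E_1}\cap U_{E_2}$ has dimension $\dim F-2-k>0$, so $U=U_{E_1}+U_{E_2}$ has codimension $k$ in $F$. A general $E$ does not contain that intersection, and therefore
$$U\cap E=(U_{E_1}\cap E)+(U_{E_2}\cap E)\subset U_E .$$
The dimensions agree, so $U_E=U\cap E$.

For $j=1$, this gives (3) directly. For $j=2$, apply it inside each general hyperplane $F$ of $\mathbb C^p$, obtaining a subspace $U^F$. These satisfy $U^F\cap F'=V_{F\cap F'}=U^{F'}\cap F$ for general pairs, so a second application gives (3).

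Consider the tuples $(v,E,z,f)$ with $0\ne v\in V'$, $\operatorname{codim}E=j$, and $v,z\in E\subset\ker H_f$. Choosing the entries in this order exhibits them as an irreducible tower of bundles, which maps onto the Grassmannian of subspaces $E$. By (3), $C_f(v,v,z)$ vanishes on a dense subset, and hence on all such tuples. This proves (2) for $v\in V'$ whenever $H_f$ has rank at most one. By fullness, any $f$ with $H_fv=H_fz=0$ is a sum of such elements. Take any $V\subset V'$ of codimension two in $\mathbb C^p$. ∎

**Part (b).** Suppose the components of $\mathrm{II}$ span all quadratic forms at a point of a closed-form model. We must show that $\Phi=\mathrm{II}\cdot\mathrm{II}$ lies in $Z$. Take $W$ from Lemma 1, and shrink $\Omega$ so that $W$ is full everywhere on it.

The pairs $(t,V)$ satisfying (2) at $t$ form an analytic subset of the product of $\Omega$ and a Grassmannian. By Lemma 5, it projects onto $\Omega$. Stratifying it and applying Sard's theorem gives a holomorphic choice $t\mapsto V_t$ on some nonempty open $\Omega'\subset\Omega$.

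If $\Omega$ was taken small enough, the Gram–Schmidt process gives holomorphic orthonormal tangent and normal frames on it, and hence a holomorphic family of quartics $\Phi_t$. By the identity theorem, it suffices to prove $\Phi_{t_0}\in Z$ for each $t_0\in\Omega'$.

Fix such a $t_0$, and pass to orthonormal graph coordinates centered there. This complex rigid motion preserves $W$. It also preserves (2). Indeed, one may subtract an affine function to make $df=0$, and then both $H_f$ and the restriction of $C_f$ to $\ker H_f$ are independent of coordinates. We may therefore assume $t_0=0$. Write $V=V_0$.

*Third derivatives.* By (2), the value $C_f(v,v,z)$ for $v\in V$ depends on $f$ only through $H_f$. When $H_f=a\otimes a$ for a linear form $a$, this value is a polynomial of degrees $(2,2,1)$ in $(a,v,z)$. It vanishes on $a(v)=a(z)=0$. These two equations define a generically reduced complete intersection, so they generate a radical ideal. Comparing degrees and extending linearly in $H_f$ gives
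$$C_f(v,v,z)=H_f(z,b(v))+2H_f(v,\beta(v,z)),\tag{4}$$
where $b:V\to\mathbb C^p$ is quadratic and $\beta:V\times\mathbb C^p\to\mathbb C^p$ is bilinear.

We will use the following observation twice. Suppose a polynomial map $X:V\to\mathbb C^p$ satisfies $H(u,X(v))=0$ for all $u,v\in V$ and all symmetric $H$ with $Hv=0$. Taking $u$ independent of $v$ shows that $X(v)$ is parallel to $v$. Hence $X(v)$ is a polynomial multiple of $v$.

Put $\tilde b(v)=\frac13\{b(v)+2\beta(v,v)\}$, so that $C_f(v,v,v)=3H_f(v,\tilde b(v))$. Differentiate this along $u\in V$ and compare with (4). The observation gives $\tilde b(v)=b(v)+\lambda(v)v$ with $\lambda$ linear. Replacing $b$ by $\tilde b$ and $\beta(v,z)$ by $\beta(v,z)-\frac12\lambda(v)z$ preserves (4). We may thus also assume
$$C_f(v,v,v)=3H_f(v,b(v)).\tag{5}$$

*Fourth derivatives.* Fix $u,v\in V$ with $v\ne0$, and $f$ with $H_fv=0$. Choose holomorphic families $v_s\in V_{su}$ and $f_s\in W$ with $v_0=v$, $f_0=f$ and $D^2f_s(su)v_s=0$. Fullness makes this possible. By (2), also $D^3f_s(su)(v_s,v_s,v_s)=0$. Differentiating both identities at $s=0$ gives
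$$H_{f'}(v,\cdot)+C_f(u,v,\cdot)+H_f(v',\cdot)=0,$$
$$C_{f'}(v,v,v)+Q_f(u,v,v,v)+3C_f(v,v,v')=0 .$$
By (5) and the first identity,
$$C_{f'}(v,v,v)=-3C_f(u,v,b(v))-3H_f(v',b(v)).$$
By (4), $C_f(v,v,v')=H_f(v',b(v))$. The terms containing $v'$ cancel, leaving $Q_f(u,v,v,v)=3C_f(u,v,b(v))$. Write $b(u,v)$ for the symmetric bilinear map with $b(v,v)=b(v)$. Polarizing (4), we obtain
$$Q_f(u,v,v,v)=3H_f\big(b(v),b(u,v)\big)+3H_f\big(u,\beta(v,b(v))\big)\quad\text{if }H_fv=0.\tag{6}$$

Taking $u=v$ shows that $Q_f(v,v,v,v)-3H_f(b(v),b(v))$ vanishes whenever $H_fv=0$. It therefore depends on $f$ only through $H_f$, and is divisible by $a(v)$ when $H_f=a\otimes a$. So there is a cubic map $X:V\to\mathbb C^p$ such that, for all $f\in W$,
$$Q_f(v,v,v,v)-3H_f(b(v),b(v))=H_f(v,X(v)).\tag{7}$$
Differentiate (7) along $u\in V$, and then take $H_fv=0$. By (6), the result is
$$12H_f\big(u,\beta(v,b(v))\big)=H_f(u,X(v)).$$
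The observation gives $X(v)=12\beta(v,b(v))+3q(v)v$ for a quadratic form $q$. Substituting in (7) and using (4) with $z=b(v)$ yields
$$Q_f(v,v,v,v)=6C_f(v,v,b(v))-3H_f(b(v),b(v))+3q(v)H_f(v,v)\tag{8}$$
for every $f\in W$ and $v\in V$.

Finally, take $f=y\cdot y=t\cdot t+\frac14\Phi(t)+O(\|t\|^5)$. Then $H_f(u,v)=2u\cdot v$, $C_f=0$ and $Q_f(v,v,v,v)=6\Phi(v)$. Equations (5) and (8) become exactly (1). Hence $\Phi\in Z$. ∎

**Part (a).** Put $r=p-2$ and fix $V$. The linear map $b\mapsto v\cdot b(v)$ is onto the cubic forms on $V$. The admissible pairs $(q,b)$ therefore form a space of dimension $(r+3)\binom{r+1}2-\binom{r+2}3$.

For $z$ in the two-dimensional space $V^\perp$, replacing $b$ by $b+(v\cdot v)z$ and adjusting $q$ leaves (1) unchanged. The form $v\cdot v$ does not vanish identically on $V$, because $r>p/2$. The fibers of $(q,b)\mapsto\Phi|_V$ thus have dimension at least two. Since $V$ has $2r$ parameters,
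$$\operatorname{codim}Z\ge\binom{r+3}4-(r+3)\binom{r+1}2+\binom{r+2}3+2-2r=\frac{r(r+1)(r^2-3r-22)}{24}-2r+2 .$$
For $r\ge7$, this is at least $r(r+1)/4-2r+2\ge2$.

Since $D-p\ge\binom{p+1}2$, there is an $\mathrm{II}$ whose components span all quadratic forms. Products of quadratic forms span the quartics, so $\mathrm{II}\mapsto\mathrm{II}\cdot\mathrm{II}$ is a submersion there. Its image contains an open set of real quartics, which cannot lie in $Z$. Each of the two ways of being non-generic is therefore a proper algebraic condition. ∎

For part (c), we prove a stronger estimate that is also needed for Theorem 3.

**Lemma 6.** *Let $p\ge9$, and let $\mathcal K$ be a compact set of points of a $C^3$ manifold $M$ at which $\mathrm{II}$ is generic. For each $L$ there are $c_1,h_0>0$ such that, for all $y\in\mathcal K$, $h<h_0$, $\lambda\in(0,1]$ and $L$-regular closed-form $N$,*
$$\operatorname{vol}\{x\in M\cap B(y,h):d(x,N)\le\lambda h^2\}\le c_1(\lambda+h)^{1/2}h^p.$$

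*Proof.* Suppose the set contains a point $x_0$, and choose $y'\in N$ within $2h^2$ of it. For small $h$, the point $x_0$ lies in a fixed compact neighborhood of $\mathcal K$ on which $\mathrm{II}$ is generic. Parametrize $M$ as a graph $x(t)$ over its tangent plane at $x_0$. The ball $\|t\|\le2h$ covers $M\cap B(y,h)$.

Write $N$ near $y'$ as a subset of a graph $z=\psi(s)$, as in the definition of regularity. Let $G(t)$ be the value of $z-\psi(s)$ at $x(t)$. Its first three derivatives are uniformly bounded, and $\|G(t)\|\le(1+L)\,d(x(t),N)$.

We claim that $\|DG(0)\|+\|D^2G(0)\|$ is uniformly bounded below for small $h$. Otherwise, take a sequence along which this quantity and $h$ tend to zero. Since $DG(0)\to0$, the tangent planes of $M$ at $x_0$ and of $N$ at $y'$ align. Since $D^2G(0)\to0$, the two second fundamental forms then have a common limit along a subsequence, in suitable frames. This limit is generic because it belongs to $M$. It is non-generic by Theorem 1(a,b), a contradiction.

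Consequently, some component $P$ of the second-order Taylor polynomial of $G$ has $\sup_{\|t\|\le2h}|P|\ge c_2h^2$. On the set in the statement, $|P|\le c_3(\lambda+h)h^2$. For a nonzero polynomial of degree at most two on a ball, the fraction of the ball where $|P|\le\alpha\sup|P|$ is at most $c_p\sqrt\alpha$ (Brudnyi and Ganzburg, 1973). This gives the bound. ∎

**Part (c).** The volume of $M\cap B(y,h)$ is at least a constant times $h^p$. For a small fixed $\lambda$ and all small $h$, it exceeds the bound in Lemma 6. Some point of $M\cap B(y,h)$ then has $d(x,N)>\lambda h^2$. ∎

### Proof of Theorem 2

**Part (a).** View step $j$ as a map $\Pi_j$ that updates $z$, discards $t_j$ and keeps the remaining coordinates. If $\eta_j=0$, it is an orthogonal projection. Otherwise put $\kappa=\|\eta_j\|$ and $s=z\cdot\eta_j/\kappa$. The step replaces the pair $(t_j,s)$ by
$$\kappa^{-1}-\sqrt{(\kappa^{-1}-s)^2+t_j^2},$$
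which is the signed distance to a circle. This formula defines a globally 1-Lipschitz map. Near the origin, every short segment starting at $\Pi_j(x)$ lifts to a segment of equal length starting at $x$, by moving radially in the $(t_j,s)$ plane.

The composition $\Pi=\Pi_p\circ\cdots\circ\Pi_1$ inherits both properties. The first gives $d(x,\Pi^{-1}(0))\ge\|\Pi(x)\|$. Lifting the segment from $\Pi(x)$ to $0$ gives equality near the origin. The map $\Pi$ is analytic there, and
$$\Pi(t,z)=z-\tfrac12\sum_jt_j^2\eta_j+O(\|(t,z)\|^3).$$
A neighborhood $N$ of the origin in $\Pi^{-1}(0)$ is thus a closed-form model with the same tangent plane and second fundamental form as $M$. Taylor's theorem gives $\operatorname{err}_h(N)=O(h^3)$. The size of the neighborhood and the derivative bounds for $N$ depend only on the dimensions and on an upper bound for the $\|\eta_j\|$.

**Part (b).** If the lower limit were zero, $N$ would be tangent to $M$, and the two graphs would agree through order three. Its graph map would be $\varphi(t)=(t_1t_2t_3,0,\dots,0)+O(\|t\|^4)$. Under $t=\varepsilon\tau$,
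$$\varepsilon^{-3}\varphi_1\to\tau_1\tau_2\tau_3,\qquad\varepsilon^{-2}\,y\cdot y\to\tau\cdot\tau,\qquad\varepsilon^{-1}t_j\to\tau_j .$$
By Lemmas 1 and 2, these limits span a solvable space. The variables $\tau_4,\dots,\tau_p$ decouple in the critical equations, so this contradicts Lemma 3(i). ∎

### Proof of Theorem 3

Write $h=n^{-1/p}$ and $\delta=\delta_n$. Given $x\sim\rho$, center a sample at $x$ and rescale it by $1/h$. Its $K+1$ nearest points converge in law to those of a homogeneous Poisson process on $T_xM$. In particular, let $\gamma$ be the gap between the distances to the $K$th and $(K+1)$th neighbors. Then $\gamma/h$ converges in law to an almost surely positive variable.

**Part (a).** Let $X,X'$ be independent samples of size $n$ from $\rho$, and let $x\sim\rho$ be independent of them. Let $N,N'$ be the models fitted to the neighbors of $x$ in the two samples. Put $A=d(x,N)$ and $A'=d(x,N')$.

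We first show that $A'/\delta\to\infty$ in probability. Fix $\alpha>0$. Choose a compact set $\mathcal K$ of points with generic curvature and $\rho(\mathcal K)\ge1-\alpha$. Choose $\kappa>0$ such that, for large $n$, the gap in $X'$ exceeds $2\kappa h$ with probability at least $1-\alpha$. Cover $\mathcal K$ by $O(h^{-p})$ balls $B_i$ of radius $\kappa h$ centered in $\mathcal K$. Let $N_i$ be the model fitted to the neighbors in $X'$ of the center of $B_i$.

If $x\in B_i$ and the gap exceeds $2\kappa h$, then $x$ and the center have the same neighbors, so $N'=N_i$. The models $N_i$ do not depend on $x$. For fixed $T$, condition on $X'$ and apply Lemma 6 with radius $\kappa h$ and $\lambda=T\delta/(\kappa h)^2\to0$. This gives
$$\sum_i\mathbb P\big(x\in B_i,\ d(x,N_i)\le T\delta\big)\to0 .$$
Hence $\limsup\mathbb P(A'\le T\delta)\le2\alpha$, as required.

Now couple the two possible test labels. In the first experiment, the class samples are $(X,X'+\delta e)$ and the test point is $x$, with label 1. In the second, they are $(X',X+\delta e)$ and the test point is $x+\delta e$, with label 2. In both, the estimated distance to the correct class is $A$.

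Since $\delta=o(h)$, the points $x$ and $x\pm\delta e$ have the same neighbors in $X'$ with probability tending to one. On that event, the estimated distances to the wrong class are $d(x-\delta e,N')$ and $d(x+\delta e,N')$, respectively.

Let $\nu$ be the unit vector from a nearest point of the closure of $N'$ to $x$. It is independent of $e$, and
$$\min_\pm d(x\pm\delta e,N')^2\le A'^2-2\delta A'|\nu\cdot e|+\delta^2 .$$
Because $A'/\delta\to\infty$ in probability, the right side is less than $A'^2$ with probability tending to one. If also $A\ge A'$, at least one of the two experiments produces an error. By symmetry, $\mathbb P(A\ge A')\ge\frac12$. The two error probabilities sum to $2R_n$, so $2R_n\ge\frac12-o(1)$.

**Part (b).** Fit the $p$-dimensional principal component plane to the neighbors. Regress the remaining coordinates on polynomials of degree at most $m-1$ over that plane, where $m=2$ or $3$.

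The limiting rescaled neighbors have an absolutely continuous joint law. Since $K\ge\binom{p+2}2$, they almost surely lie on no quadric of $T_xM$. The rescaled tangential covariance matrix and the regression Gram matrix therefore have inverses that are bounded in probability. The normal coordinates of the neighbors are $O_P(h^2)$, so the fitted plane makes an angle $O_P(h)$ with $T_xM$.

Over this plane, $M$ is locally a graph with bounded derivatives through order three. Least squares reproduces its Taylor polynomial of degree $m-1$, and the remainder at the neighbors is $O_P(h^m)$. The fitted graph is thus within $O_P(h^m)$ of $M$ on balls of radius $O_P(h)$. For $m=3$, its derivatives there are $O_P(1)$. When $D=p+1$, Theorem 2(a) then lets us replace it by its osculating nested torus at the point above the centroid, with a further error of $O_P(h^3)$.

For a test point $x$ of class 1, the estimated distance to its own class is therefore $O_P(h^m)$. Since $\delta=o(h)$, the estimated distance to the other class is
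$$d(x-\delta e,M)+O_P(h^m)=\delta\|e^\perp\|+O(\delta^2)+O_P(h^m),$$
where $e^\perp$ is the component of $e$ normal to $M$ at $x$. This component is almost surely nonzero. If $\delta/h^m\to\infty$, the correct class is chosen with probability tending to one. The same argument applies to class 2. ∎
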